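# Global Minimizers of Deep Linear Transformers: Chebyshev Steps in High Dimension and Saddle Points at Large Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear transformer for in-context regression can be read as deep-unfolded gradient descent whose step sizes are trainable matrices. In experiments, training drives each matrix to a multiple of the inverse covariance. Whether this solution is globally optimal has been open for networks with more than one layer. In this paper, we show that the answer depends on the shape of the network. We first prove that, if the dimension exceeds a fixed power of the depth $L$ and the context length is at least the dimension, the loss has exactly $L!$ global minimizers. They are the orderings of a single step size sequence, which is close to the Chebyshev steps of the second kind. Next, we prove that in every dimension $d\ge2$ the same solutions are saddle points when the depth exceeds a fixed power of $d$ and the context is long.

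## I. Introduction

In-context learning is the ability of a trained network to solve a new task from examples in its prompt. A standard model is a transformer with linear attention trained on random regression tasks [1], [2]. Its layers execute the iterations of gradient descent (GD), so that training it is an instance of deep unfolding.

Concretely, let the columns of $X\in\mathbb R^{d\times n}$ and a query $x_{\rm q}$ be drawn from $\mathcal N(0,\Sigma)$, and let $\beta\sim\mathcal N(0,\Sigma^{-1})$, all independently. The labels are $y=X^\top\beta$. With the sparse parametrization of Ahn, Cheng, Daneshmand, and Sra [2], an $L$-layer transformer predicts $x_{\rm q}^\top\beta^{(L)}$, where $\beta^{(0)}=0$ and
$$\beta^{(t)}=\beta^{(t-1)}+\tfrac1nA_tX\big(y-X^\top\beta^{(t-1)}\big).\tag{1}$$
The matrices $A_1,\dots,A_L\in\mathbb R^{d\times d}$ are trained by minimizing the mean squared error (MSE).

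Ahn et al. proved that the gradient norm has infimum zero on the set $\{A_t=\gamma_t\Sigma^{-1}\}$. They observed that training converges to this set and suggested that the limit is globally optimal. Gatmiry et al. [3] pointed out that a description of the global minimizers is missing for multilayer networks, and the question appears as Problem 2.4.11 in [4]. The loss is nonconvex, so its symmetry does not imply that a minimizer is symmetric.

Our approach comes from the study of deep-unfolded GD by Takabe and Wadayama [5]. For scalar step sizes, they showed that the MSE controls the worst-case behavior of the product of the layers, and they explained the learned steps by factorizing a Chebyshev polynomial. We carry this idea over to noncommuting steps. A small MSE forces the product of the layers to be near a Chebyshev polynomial, and we prove that such a product has only nearly scalar factors.

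Our results are the following.

- For $n\ge d\ge C_0L^{20}$, we determine all global minimizers. Each satisfies $A_t=\gamma_t\Sigma^{-1}$ exactly, at finite $d$ and $n$. Momentum terms with arbitrary matrix coefficients cannot lower the loss.
- In the same range, we give the optimal steps and the optimal loss, with error bounds uniform in $n$.
- We disprove global optimality in general. For all $d\ge2$, $L\ge C_1d^{14}$, and sufficiently large $n$, the best parameters of the form $\gamma_t\Sigma^{-1}$ are not even a local minimizer.

**Related works:** The one-layer problem was solved in [2], [6], [7]. For $L=2$ and symmetric weights, some minimizer is diagonal when $\Sigma=I$ [2]. For tied weights $A_1=\dots=A_L$, Gatmiry et al. [3] showed that the minimizer is close to $\Sigma^{-1}$ when $n$ is exponentially large in $L$. Ott [4] found that the tied minimizer for $L=d=2$ has a skew-symmetric part when $n\ge15$. Our unstable direction is also skew-symmetric, but it destabilizes the optimal untied steps. Other works analyze a high-dimensional gradient flow that stays scalar [8], and the emergence of heavy-ball acceleration under training with chain of thought [9].

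Among methods with *scalar* coefficients, the average-case optimum and its relation to Chebyshev polynomials of the second kind are due to Pedregosa and Scieur [10]; see also [11]. What is new here is the comparison with all matrix coefficients.

## II. Linear transformers as deep-unfolded gradient descent

The prompt and the layers of [2] are
$$Z_0=\begin{bmatrix}X&x_{\rm q}\\y^\top&0\end{bmatrix},\qquad Z_t=Z_{t-1}-\tfrac1n\,{\rm diag}(0_{d\times d},1)\,Z_{t-1}\,{\rm diag}(I_n,0)\,Z_{t-1}^\top\,{\rm diag}(A_t^\top,0)\,Z_{t-1}.$$
The prediction is minus the bottom-right entry of $Z_L$. Only the last row changes, and following it gives (1).

The substitution $A_t\mapsto\Sigma^{1/2}A_t\Sigma^{1/2}$ reduces the problem to $\Sigma=I$. We assume $\Sigma=I$ and $n\ge d$ from now on.

For matrices whose entries are polynomials in $X$, let $\langle F,F'\rangle:=\mathsf E\,{\rm tr}(F^\top F')$, with norm $\|\cdot\|$. With $H:=XX^\top/n$, the loss is
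$$f(A):=\mathsf E\big(x_{\rm q}^\top(\beta^{(L)}-\beta)\big)^2=\|R_L\|^2,\qquad R_L=(I-A_LH)\cdots(I-A_1H).$$

We also treat methods that reuse all past gradients with arbitrary matrix weights. They include the linear first-order methods of [12], and their residuals satisfy
$$R_0=I,\qquad R_t=I-\sum_{b=1}^tA_{tb}HR_{b-1}.\tag{2}$$
The transformer is the case $A_{tb}=A_b$.

We call $F$ *equivariant* if $F(UX)=UF(X)U^\top$ for all orthogonal $U$. The expectation of an equivariant matrix is a multiple of $I$. Hence, writing $\tau(M):={\rm tr}(M)/d$, we have
$$\|MF\|=\|M\|_{\rm F}\|F\|/\sqrt d,\qquad\langle F,q_1(H)Mq_2(H)\rangle=\tau(M)\langle F,q_1(H)q_2(H)\rangle\tag{3}$$
for equivariant $F$, constant $M$, and scalar polynomials $q_1,q_2$.

## III. Theoretical analysis

We first identify the best scalar step sizes. We then prove that (i) they give all global minimizers in high dimension, (ii) they are approximately Chebyshev steps of the second kind, and (iii) they lose optimality at large depth.

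### A. Scalar steps and loss minimization

The first part of the next proposition is known [10, Theorem 3.1].

**Proposition 3.1.** *Among polynomials of degree at most $L$ with $p(0)=1$, a unique $p$ minimizes $\|p(H)\|$. It has the form $p(\lambda)=\prod_{t=1}^L(1-\gamma_t^*\lambda)$ with $0<\gamma_1^*<\dots<\gamma_L^*$. Each of the $L!$ orderings of $(\gamma_1^*I,\dots,\gamma_L^*I)$ is a stationary point of $f$.*

*Proof.* The expected spectral distribution $\mu$ of $H$ has a density on $(0,\infty)$. The normal equations are
$$\langle p(H),H^k\rangle=0\qquad(1\le k\le L).\tag{4}$$
Thus $p$ is the orthogonal polynomial of degree $L$ for $\lambda\,d\mu(\lambda)$, and it has $L$ simple positive zeros. By (3), the derivative of $f$ along a perturbation of the layer $\gamma_t^*I$ is a multiple of $\int\lambda p(\lambda)^2(1-\gamma_t^*\lambda)^{-1}d\mu$. This vanishes by (4). ∎

We call these $L!$ points the *scalar solutions* and write $f^*:=\|p(H)\|^2$.

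### B. Global minimizers

**Theorem 3.2.** *There is an absolute constant $C_0$ such that the following holds for $n\ge d\ge C_0L^{20}$. Every method (2) satisfies*
$$\|R_L\|^2-f^*\ \ge\ \tfrac12\|R_L-p(H)\|^2.\tag{5}$$
*The global minimizers of $f$ on $(\mathbb R^{d\times d})^L$ are exactly the $L!$ scalar solutions.*

No symmetry, commutativity, or norm bound is imposed on the weights. By (5), any network with a small excess loss computes nearly the same predictor as GD with the steps $\gamma_t^*$. Because these steps are distinct, tied weights are strictly suboptimal for $L\ge2$.

The proof, given in Appendices A and B, has three stages.

1. A dual certificate shows that any competitor of $p(H)$ is close to a Chebyshev polynomial.
2. We show that a network computing such a function is close to a scalar one. For this we use coordinates adapted to the Chebyshev recurrence, because partial products of the layers can be exponentially ill-conditioned in $L$.
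3. In these coordinates, the possible gain from a nonscalar perturbation is smaller than its cost.

### C. Chebyshev steps of the second kind

**Theorem 3.3.** *Let $n\ge d\ge C_0L^{20}$ and $\theta:=\sqrt{d/n}$. With absolute implied constants,*
$$\frac1{\gamma_t^*}=1+\theta^2+2\theta\cos\frac{t\pi}{L+1}+O\Big(\frac{\theta L^5}{d}\Big),\qquad\min f=\frac{d\,\big(1+O(L^4/d)\big)}{\sum_{j=0}^L(n/d)^j}.$$

The proof is in Appendix C. The Chebyshev steps of [5] have the same form with the first-kind angles $(2t-1)\pi/(2L)$. For $d/n=1/4$ and $L=6$, the second- and first-kind residual polynomials have maxima $0.082$ and $0.031$ on the limiting spectrum. These values are close to the spectral radii $0.074$ and $0.029$ measured in [5] for the learned steps and the Chebyshev steps.

### D. Instability at large depth

Some condition relating $d$ to $L$ is necessary in Theorem 3.2.

**Theorem 3.4.** *There is an absolute constant $C_1$ such that, for all $d\ge2$ and $L\ge C_1d^{14}$, the following holds for all sufficiently large $n$. The Hessian of $f$ has a negative eigenvalue at every scalar solution. In particular, $\inf f<f^*$, and no parameters $A_t=\gamma_tI$ are globally optimal.*

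For large $n$, the fluctuation of $H$ is a matrix from the Gaussian orthogonal ensemble (GOE). When $L\gg d$, most of the remaining loss comes from rare outlying eigenvalues. A skew-symmetric perturbation moves them toward the rest of the spectrum, and this gain exceeds the cost of making the matrix non-normal. The proof is in Appendix D.

## IV. Concluding remarks

We have determined the global minimizers of the multilayer in-context loss at every depth, provided the dimension is polynomially large. We have also shown that this description fails when the depth is polynomially larger than the dimension.

Several questions remain. We have not optimized the exponents or computed the constants, and the theorems do not cover intermediate shapes, such as the experiment with $(d,L)=(5,3)$ in [2]. They also do not address $n<d$, the convergence of training, or the larger parametrization of [2] in which the covariates are updated as well.

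## Appendix A: Operator estimates

In Appendices A–C, we assume $n\ge d\ge C_0L^{20}$. The constants $C$ and the implied constants are absolute and independent of $C_0$, which is chosen large at the end. Put
$$\delta:=L/d,\qquad\epsilon:=L^4/\sqrt d\le C_0^{-1/2}L^{-6},\qquad G:=\big(H-(1+\theta^2)I\big)/\theta.$$
The Chebyshev polynomials of the second kind on $[-2,2]$ are defined by $u_{-1}=0$, $u_0=1$, and $u_{j+1}=xu_j-u_{j-1}$.

We consider polynomial matrices with $d$ columns and either $d$ or $n$ rows. Degrees refer to $X$ unless stated otherwise. The $k$th *chaos* consists of the polynomials of degree $k$ that are orthogonal to all lower degrees. We write $\Pi_{\ge k}$ for the projection onto the chaoses of order at least $k$.

The derivative $\partial_{ij}:=\partial/\partial X_{ij}$ has adjoint $\partial_{ij}^*=X_{ij}-\partial_{ij}$. These operators respectively lower and raise the chaos order by one, and $\sum_{i,j}\|\partial_{ij}F\|^2\le(\deg F)\|F\|^2$. Writing $F_i$ for the $i$th row of $F$, define
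$$(\ell F)_i:=\frac1{\sqrt d}\sum_{j=1}^n\partial_{ij}^*F_j,\qquad(mF)_j:=\frac1{\sqrt n}\sum_{i=1}^d\partial_{ij}^*F_i,\qquad s:=\ell m,\qquad W_k:=s^kI.$$
These operators commute with the natural actions of $O(d)$. Thus $W_k$ is equivariant and lies in chaos $2k$.

Left multiplication by $X^\top/\sqrt n$ equals $m+\theta\ell^*$. Left multiplication by $G$ therefore equals
$$G=s+s^*-\theta(1-\ell\ell^*)+\theta^{-1}(m^*m-1).\tag{6}$$
Only the term $s$ raises the degree. All operator norms below are taken on polynomials of degree at most $2L+2$.

The next lemma is a finite-dimensional version of the Fock space relations of free probability [13]. Its proof is the computation behind the Skorokhod isometry [14].

**Lemma A.1.** *We have $m^*m=1+O(\theta^2\delta)$. For every constant matrix $M$,*
$$\ell^*M\ell=\tau(M)+O(\delta\|M\|_{\rm op}),\qquad s^*Ms=\tau(M)+O(\delta\|M\|_{\rm op}).$$

*Proof.* Commuting $\partial$ with $\partial^*$ gives
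$$d\,\langle\ell F',M\ell F\rangle={\rm tr}(M)\langle F',F\rangle+\sum_{j,j'}\sum_{i,i'}M_{i'i}\langle\partial_{ij}F'_{j'},\partial_{i'j'}F_j\rangle.$$
By the Cauchy–Schwarz inequality, the last sum is at most $(2L+2)\|M\|_{\rm op}\|F'\|\|F\|$ in absolute value. Exchanging the roles of $d$ and $n$ gives the claim for $m$. The claim for $s$ follows from these two. ∎

In particular, $\ell$, $m$, and $s$ have norm at most $1+C\delta$. As long as the degrees stay at most $2L$, we also have
$$(s^k)^*s^k=1+O(L\delta),\qquad\|W_k\|=\sqrt d\,(1+O(L\delta)),\qquad\|Ms\|\le C\sqrt\delta\,\|M\|_{\rm F}.\tag{7}$$

**Lemma A.2.** *If $\deg F+2j\le2L$, then*
$$\|u_j(G)F\|\le CL\|F\|,\tag{8}$$
$$\Big\|u_j(G)F-\sum_{i=0}^j(-\theta)^{j-i}s^iF\Big\|\le CL^2\|\ell^*F\|+CL^3\delta\|F\|.\tag{9}$$

*Proof.* For $\|F\|=1$, put $z=\|\ell^*F\|\le1+C\delta$. By (6),
$$|\langle F,GF\rangle|\le2z+|1-z^2|+C\delta\le2+C\delta.$$
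So the compression of $G$ to degree at most $2L$ is self-adjoint with norm at most $2+C\delta$. For $|x|\le2+C\delta$, we have $|u_j(x)|\le(j+1)e^{j\sqrt{C\delta}}\le CL$. This proves (8).

By (6) and Lemma A.1,
$$GF=sF-\theta F+O(\|\ell^*F\|+\delta\|F\|),\qquad Gs^iF=s^{i+1}F+s^{i-1}F+O(\delta\|F\|)\quad(i\ge1).$$
Let $v_j$ be the sum in (9), with $v_{-1}=0$. Then $e_i:=v_i-Gv_{i-1}+v_{i-2}$ has norm at most $C(\|\ell^*F\|+L\delta\|F\|)$ and degree at most $\deg F+2i$. Since $v_j=u_j(G)F+\sum_{i=1}^ju_{j-i}(G)e_i$, (8) gives (9). ∎

Taking $F=I$, we obtain
$$\Big\|u_j(G)-\sum_{i=0}^j(-\theta)^{j-i}W_i\Big\|\le C\epsilon\qquad(j\le L).\tag{10}$$

## Appendix B: Proof of Theorem 3.2

We begin with the dual certificate. Let $\mathcal K:={\rm span}\{I,H,\dots,H^L\}$.

**Lemma B.1.** *There are $\kappa\ne0$ and an equivariant $\Xi\perp\mathcal K$ such that $\|\Xi\|\le C\epsilon$ and $\|\kappa p(H)-u_L(G)\|\le C\epsilon$. Moreover, every method (2) satisfies*
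$$\langle\kappa p(H)+\Xi,\ R_L-p(H)\rangle=0.\tag{11}$$

*Proof.* Define $D_k$ in chaos $2k$ by $D_L:=W_L$ and $mD_{k-1}=-\theta\ell^*D_k$.

To see that this recursion is solvable, identify an element of a chaos with its homogeneous part of top degree. Then $m$ becomes multiplication by $X^\top/\sqrt n$, the derivatives are unchanged, and $W_L$ becomes a multiple of $(XX^\top)^L$. By the chain rule, $\ell^*$ maps a polynomial function of $XX^\top$ to $X^\top$ times another such function. Hence a solution exists at each step. It is unique because $m$ is injective, and so it is equivariant.

We have $D_{k-1}=-\theta(m^*m)^{-1}s^*D_k$. The operator $(m^*m)^{-1}s^*$ has norm at most $1+C\delta$ and maps $W_k$ to $W_{k-1}+O(\delta\sqrt d)$. Thus $\|D_k-(-\theta)^{L-k}W_k\|\le CL\delta\sqrt d$. By (10) and the symmetry of $G$, the sum $D:=\sum_kD_k$ satisfies $\|D^\top-u_L(G)\|\le C\epsilon$.

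By telescoping, $X^\top D/\sqrt n=mD_L$ lies in chaos $2L+1$. Therefore
$$\langle D^\top,NH\rangle=\tfrac1n\mathsf E\,{\rm tr}(X^\top D\cdot NX)=0\qquad\text{whenever }\deg N\le2L-2.$$
In particular, the projection of $D^\top$ onto $\mathcal K$ is orthogonal to $H,\dots,H^L$. By (4), it equals $\kappa p(H)$ for some $\kappa$.

Put $\Xi:=D^\top-\kappa p(H)$. Both norm bounds follow from $u_L(G)\in\mathcal K$. We have $\kappa\neq0$ because $\|u_L(G)\|\ge\|W_L\|\ge\sqrt d/2$. Finally, induction on (2) shows that $R_L-p(H)=NH$ with $\deg N\le2L-2$. ∎

The next lemma removes one layer. The weight $A$ may be singular or have arbitrarily large singular values.

**Lemma B.2.** *Let $1\le k\le L$ and $\deg F\le2L-2$. Suppose that $\|AsF-W_k\|\le\eta\le1$ for a constant matrix $A$. Then $A=\alpha(I+B)$ with $\alpha\ne0$, ${\rm tr}\,B=0$, and*
$$\|B\|_{\rm F}\le C(\eta+\delta\sqrt d),\qquad\|\alpha F-W_{k-1}\|\le\eta+C\delta\sqrt d.$$

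*Proof.* We may rescale $(A,F)$ to $(A/z,zF)$ for any $z\ne0$. Put $\eta':=\eta+\delta\sqrt d\le2$ and $h:=\lceil d/2\rceil$. Let $\sigma$ be the $h$th largest singular value of $A$.

Project $AsF-W_k$ onto the left singular vectors of index at least $h$. By (3) and (7), this gives $\sigma\|F\|\ge\sqrt d/2$. Rescale so that $\sigma=1$.

There is now a matrix $M$ with $\|M\|_{\rm op}\le1$ such that $MA$ is an orthogonal projection of rank $h$. Applying $s^*M$ to $AsF-sW_{k-1}$ gives
$$(h/d)F=\tau(M)W_{k-1}+O(\eta'+\delta\|F\|).$$
Hence $\|F\|\le C\sqrt d$ and $F=zW_{k-1}+O(\eta')$ for a scalar $z$. We have $|z|\ge1/3$ because $\|F\|\ge\sqrt d/2$.

Rescale again so that $\|F-W_{k-1}\|\le C\eta'$. By (3) and (7),
$$\tfrac12\|A-I\|_{\rm F}\le\|(A-I)W_k\|\le\eta+\|As(F-W_{k-1})\|\le C\eta'\big(1+\sqrt\delta\,\|A-I\|_{\rm F}\big).$$
Thus $\|A-I\|_{\rm F}\le C\eta'$ and $\tau(A)=1+O(d^{-1/2})$.

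A last rescaling makes $\tau(A)=1$ and gives the bound on $B$. Applying $s^*$ to $AsF-sW_{k-1}$ then gives $\|F-W_{k-1}\|\le(1+C\delta)\eta+C\delta\sqrt d$. ∎

We next introduce the coordinates. An *array* is a family $V=(V_{ab})_{1\le a\le L,\,0\le b\le a}$ of $d\times d$ matrices with ${\rm tr}\,V_{ab}=0$ for $b\ge1$. Its norm is given by $|V|^2:=\sum\|V_{ab}\|_{\rm F}^2$, and $\sum\|V_{ab}\|_{\rm F}\le2L|V|$. We call $a-b$ the *lag* of the block $V_{ab}$. When all $I+V_{aa}$ are invertible, define $\Phi(V):=Y_L$ by
$$Y_{-1}=0,\qquad Y_0=I,\qquad Y_a=GY_{a-1}-Y_{a-2}-\sum_{b=0}^aV_{ab}Y_b.\tag{12}$$
Note that $\Phi(0)=u_L(G)$.

**Lemma B.3.** *There is an absolute $c_1>0$ such that the following hold with $r:=c_1L^{-5}$.*

*(a) For $|V|\le r$, we have $\|\Phi''(V)\|\le CL^5$ and $\|\Phi'(V)-\Phi'(0)\|\le1/20$.*

*(b) If all blocks of $V$ of lag greater than $k$ vanish, then $\|\Pi_{\ge2(L-k)}\Phi'(0)V\|\ge|V|/5$.*

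*Proof.* (a) Equation (12) is equivalent to
$$Y_a=u_a(G)-\sum_{a'=1}^a\sum_{b=0}^{a'}u_{a-a'}(G)V_{a'b}Y_b.$$
Iterating this identity expands $\Phi$ in multilinear forms. The $k$-linear form is a signed sum of the products
$$u_{L-a_1}(G)V_{a_1b_1}u_{b_1-a_2}(G)\cdots V_{a_kb_k}u_{b_k}(G).$$
By (3) and (8), the last two factors together have norm at most $CL\|V_{a_kb_k}\|_{\rm F}$. Each further block multiplies the bound by its Frobenius norm, and each further $u_j(G)$ multiplies it by $CL$. So the $k$-linear form has norm at most $CL(CL^2)^k$. Summing the series bounds $\Phi''$, and a small $c_1$ gives the second claim.

(b) We have $-\Phi'(0)V=\sum_{a,b}u_{L-a}(G)V_{ab}u_b(G)$. If ${\rm tr}\,M=0$ or $j=0$, Lemma A.1 gives
$$\|\ell^*MW_j\|\le CLd^{-1/2}\|M\|_{\rm F}.\tag{13}$$

Expand $u_b(G)$ by (10). The error is equivariant, so (3) and (8) apply to it. Then apply (9) and (13) to each $V_{ab}W_j$ with $j\le b$. The total error for the block $(a,b)$ is $O(\epsilon\|V_{ab}\|_{\rm F})$. Thus
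$$-\Phi'(0)V=\sum_{i+j\le L}s^iN_{ij}W_j+O(L\epsilon|V|),\qquad N_{ij}:=\sum_{i'\ge i,\ j'\ge j}(-\theta)^{i'-i+j'-j}V_{L-i',j'},$$
where blocks outside the array are zero.

The matrix $N_{ij}$ is traceless for $j\ge1$, and
$$V_{L-i,j}=N_{ij}+\theta N_{i+1,j}+\theta N_{i,j+1}+\theta^2N_{i+1,j+1}.$$
The nonzero blocks $V_{L-i,j}$ have $i+j\ge L-k$. Hence $|V|^2\le16\sum_{i+j\ge L-k}\|N_{ij}\|_{\rm F}^2$.

The term $s^iN_{ij}W_j$ lies in chaos $2(i+j)$ and has norm $(1+O(L\delta))\|N_{ij}\|_{\rm F}$. Take two terms in the same chaos with $i<i'$, so that $j\ge1$. Cancelling $s^i$ by (7) and then using (13) bounds their inner product by $CLd^{-1/2}\|N_{ij}\|_{\rm F}\|N_{i'j'}\|_{\rm F}$. Each chaos contains at most $L+1$ terms. The norm in (b) is therefore at least $(1/4-CL\epsilon)|V|\ge|V|/5$. ∎

We now show that every competitor of $p(H)$ lies in the ball where Lemma B.3 applies.

**Lemma B.4.** *Suppose that a method (2) satisfies $\|\kappa(R_L-p(H))\|\le4\|\Xi\|$. Then $\kappa R_L=c\,\Phi(V)$ for a scalar $c\in[1/2,2]$ and an array $V$ with $|V|\le CL\epsilon\le r$.*

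*Proof.* *Step 1: leading coefficients.* By Lemma B.1, $\|\kappa R_L-u_L(G)\|\le C\epsilon$. Projection onto chaos $2L$ gives
$$\|\kappa(-\theta)^LA_{LL}s\cdots A_{11}sI-W_L\|\le C\epsilon.$$
Apply Lemma B.2 $L$ times, keeping the scalar factor in $F$. The accumulated error is $O(\epsilon+L\delta\sqrt d)=O(\epsilon)$. We obtain
$$A_{tt}=\alpha_t(I+B_t),\qquad{\rm tr}\,B_t=0,\qquad\|B_t\|_{\rm F}\le C\epsilon,\qquad\kappa(-\theta)^L\prod_t\alpha_t=1+O(\epsilon/\sqrt d).$$

*Step 2: change of basis.* The matrices $A_{tt}$ are invertible, so (2) can be solved successively as
$$GR_{t-1}=\sum_{b=0}^tM_{tb}R_b,\qquad M_{tt}=-(\theta A_{tt})^{-1},$$
with constant matrices $M_{tb}$. Here $\tau(M_{tt})=-(\theta\alpha_t)^{-1}(1+O(\epsilon^2/d))\ne0$.

Define scalar polynomials by $\rho_0=1$ and $x\rho_{t-1}=\sum_{b\le t}\tau(M_{tb})\rho_b$. Then $\deg\rho_t=t$, and the leading coefficient of $\kappa\rho_L$ is $c=1+O(\epsilon/\sqrt d)$. Write $\kappa\rho_L/c=u_L-\sum_{a=1}^Lv_au_{L-a}$ with scalars $v_a$, and set
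$$\pi_{-1}=0,\qquad\pi_0=1,\qquad\pi_a=x\pi_{a-1}-\pi_{a-2}-v_a.$$
Then $\pi_L=\kappa\rho_L/c$.

Let $\Lambda$ be the linear map with $\Lambda\rho_t=R_t$, and put $Y_a:=\Lambda\pi_a$. We have $Y_0=I$, $cY_L=\kappa R_L$, and
$$G\Lambda\rho_{t-1}-\Lambda(x\rho_{t-1})=\sum_{b\le t}\big(M_{tb}-\tau(M_{tb})I\big)R_b.$$
The bases $(\rho_t)$ and $(\pi_a)$ are related by a scalar triangular matrix. Hence $GY_{a-1}-Y_a-Y_{a-2}-v_aY_0$ is a combination of $Y_0,\dots,Y_a$ with traceless left coefficients. This is (12) for an array $V$.

Comparing leading coefficients gives $V_{aa}=M_{aa}/\tau(M_{aa})-I$, so $\|V_{aa}\|_{\rm F}\le C\epsilon$. Since $\|u_L(G)\|\le CL\sqrt d$, we also have
$$\|\Phi(V)-\Phi(0)\|\le CL\epsilon.\tag{14}$$

*Step 3: induction on the lag.* Let $V^k$ be $V$ with all blocks of lag greater than $k$ set to zero. We have $|V^0|\le C\sqrt L\,\epsilon\le r$. Let $1\le k\le L$ and suppose that $|V^{k-1}|\le r$.

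For fixed diagonal blocks, $\Phi$ is a polynomial in the blocks of positive lag. By (12), a monomial whose lags sum to $j$ has degree at most $L-j$ in $G$. So $\Pi:=\Pi_{\ge2(L-k)}$ annihilates every monomial that contains a block of lag greater than $k$ or two blocks of lag $k$. This gives the exact identity
$$\Pi\big(\Phi(V)-\Phi(0)\big)=\Pi\big[\Phi(V^{k-1})-\Phi(0)+\Phi'(V^{k-1})(V^k-V^{k-1})\big].$$

By Lemma B.3(a), the bracket differs from $\Phi'(0)V^k$ by at most $(|V^{k-1}|+|V^k-V^{k-1}|)/20\le|V^k|/10$. Lemma B.3(b) and (14) then give
$$|V^k|\le10\|\Phi(V)-\Phi(0)\|\le CL\epsilon\le r.$$
The constant does not depend on $k$, so the induction continues to $V^L=V$. ∎

*Proof of Theorem 3.2.* Put $\Delta:=\kappa(R_L-p(H))$. By (11),
$$\kappa^2(\|R_L\|^2-f^*)=\|\Delta\|^2-2\langle\Xi,\Delta\rangle.$$
It suffices to prove $|\langle\Xi,\Delta\rangle|\le\|\Delta\|^2/4$. This is immediate if $\|\Delta\|\ge4\|\Xi\|$.

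Otherwise Lemma B.4 applies. Split $V=S+B$, where $S_{ab}:=\tau(V_{ab})I$ and all blocks of $B$ are traceless. By Lemma B.3,
$$\Phi(V)=\Phi(S)+\Phi'(S)B+Q,\qquad\|\Phi'(S)B\|\ge\tfrac3{20}|B|,\qquad\|Q\|\le CL^5|B|^2\le\tfrac1{20}|B|.$$

Here $\Phi(S)\in\mathcal K$. The term $\Phi'(S)B$ is a sum of products $q_1(G)B_{ab}q_2(G)$. By (3), it is orthogonal to every equivariant matrix, and in particular to $\mathcal K$ and $\Xi$. It follows that $\|\Delta\|\ge c|B|/10$ and
$$|\langle\Xi,\Delta\rangle|=c\,|\langle\Xi,Q\rangle|\le C\epsilon L^5\|\Delta\|^2\le\|\Delta\|^2/4.$$
This proves (5).

Consequently, $A$ minimizes $f$ if and only if $R_L=p(H)$ almost surely. Since $n\ge d$, this is then an identity for all symmetric $H$. Its top-degree part reads $A_LH\cdots A_1H=(\prod_t\gamma_t^*)H^L$.

Taking $H=xx^\top$ shows that every $x\ne0$ is an eigenvector of $A_L$ with nonzero eigenvalue. So $A_L$ is a nonzero scalar matrix. We cancel $A_LH$ for invertible $H$, extend by continuity, and repeat. Thus all $A_t$ are scalar, and the factorization of $p$ determines them up to order. ∎

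## Appendix C: Proof of Theorem 3.3

Let $q(x):=\kappa p(1+\theta^2+\theta x)$ and $\Gamma_j:=u_j+\theta u_{j-1}$. Write $q-u_L=\sum_{j=0}^Lb_j\Gamma_j$. By (10), $\|\Gamma_j(G)-W_j\|\le C\epsilon$. The $W_j$ are orthogonal, so (7) and Lemma B.1 give $(\sum_jb_j^2)^{1/2}\le CL^4/d$. Hence $|q-u_L|\le CL^6/d$ on $[-2,2]$.

Recall that $u_L(2\cos\varphi)=\sin((L+1)\varphi)/\sin\varphi$. For $0<\zeta\le1/(L+1)$, its values at $\varphi=t\pi/(L+1)\pm\zeta$ have opposite signs and modulus at least $L\zeta/2$. Taking $\zeta$ to be a large constant times $L^5/d$ locates all $L$ zeros of $q$. This proves the first formula.

At $x_0:=-\theta-\theta^{-1}$, the recurrence gives $\Gamma_j(x_0)=(-\theta)^{-j}$. Put $\sigma:=\sum_{j=0}^L\theta^{2j}$. Since $u_L=\sum_j(-\theta)^{L-j}\Gamma_j$,
$$\kappa=q(x_0)=(-\theta)^{-L}\sigma\,\big(1+O(L^4/d)\big).$$
By (7), (10), and Lemma B.1, $\kappa^2f^*=\|q(G)\|^2=d\sigma(1+O(L^4/d))$. Dividing by $\kappa^2$ and using Theorem 3.2 proves the second formula. ∎

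## Appendix D: Proof of Theorem 3.4

The notation introduced here is local. We assume $d\ge2$ and $L\ge C_1d^{14}$, and choose $C_1$ last. We use two published inequalities.

- **Hypercontractivity** [15, Ch. 5]. A polynomial $\chi$ of degree $\nu$ in Gaussian variables satisfies $\|\chi\|_{L^4}\le3^{\nu/2}\|\chi\|_{L^2}$. By Hölder's inequality, $\|\chi\|_{L^2}\le3^\nu\|\chi\|_{L^1}$.
- **Markov–Bernstein inequality** [16]. If $F(\xi)$ is a polynomial of degree at most $\nu\ge1$ times $e^{-\xi^2/2}$, then $\|F'\|_{L^1(\mathbb R)}\le C\sqrt\nu\,\|F\|_{L^1(\mathbb R)}$.

A GOE matrix $\Omega$ is real symmetric with density proportional to $e^{-\|\Omega\|_{\rm F}^2/2}$. Let $\Omega$ have size $d$. Its unordered eigenvalues have density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|\prod_ie^{-\lambda_i^2/2}$.

Let $Y$ be a GOE matrix of size $\nu:=d-1$. The density of $\lambda_1$ is
$$w(x)\propto g(x)e^{-x^2/2},\qquad g(x):=\mathsf E|\det(xI-Y)|.$$
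Given $\lambda_1=x$, the other eigenvalues are those of $Y$ under its law reweighted by $|\det(xI-Y)|/g(x)$. We write $\mathsf E_x$ and $\mathsf P_x$ for this law, and put
$$\phi:=g'/g,\qquad\Psi:=(xg'-g'')/g.$$
For every polynomial $q$, integration by parts gives
$$\int qq'\phi\,w=\tfrac12\int q^2\Psi\,w.\tag{15}$$
Let $P_k$ be the orthonormal polynomials for $w$, and let $P:=P_L$. Square brackets after $P$ denote divided differences.

**Step 1: reduction to the GOE.** Put $h:=\sqrt{2/n}$ and $\Omega_n:=(H-I)/h$. All joint moments of $\Omega_n$ converge to those of $\Omega$ as $n\to\infty$. By (4), the monic multiple $q_n(x)$ of $p(1+hx)$ converges to a nonzero multiple of $P$.

Fix a skew-symmetric $K$. In any scalar solution, replace each $\gamma_t^*I$ by $\gamma_t^*(I+zhK)$. Then $R_L=p((I+zhK)H)$, so the loss is a positive constant times
$$\mathsf E\|q_n(\Omega_n+zK+zhK\Omega_n)\|_{\rm F}^2.$$
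This is a polynomial in $z$ whose coefficients converge as $n\to\infty$. It therefore suffices to find $K$ for which the coefficient of $z^2$ in $\mathsf E\|P(\Omega+zK)\|_{\rm F}^2$ is negative.

In an eigenbasis of $\Omega$, that coefficient before taking the expectation is
$$\sum_{i\ne j}K_{ij}^2\big(P[\lambda_i,\lambda_j]^2-2P(\lambda_i)P[\lambda_i,\lambda_i,\lambda_j]\big).$$
Summing over an orthonormal basis of the skew-symmetric matrices replaces $K_{ij}^2$ by $1/2$. After symmetrizing in $i$ and $j$, the result is
$$\sum_{i\ne j}\Big(P[\lambda_i,\lambda_j]^2-\frac{P(\lambda_i)P'(\lambda_i)}{\lambda_i-\lambda_j}\Big).$$
We have $\mathsf E_x\sum_{j\ge2}(x-\lambda_j)^{-1}=\phi(x)$. By (15), it remains to prove
$$\nu\,\mathsf E\,P[\lambda_1,\lambda_2]^2<\tfrac12\int P^2\Psi\,w.\tag{16}$$

**Step 2: the conditional law.** Put $N:=\nu(\nu+1)/2$. Translating $Y$ by $xI$ in the integral defining $g$ shows that $g$ is smooth and that
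$$g'/g=-\mathsf E_x{\rm tr}\,Y,\qquad g''/g=\mathsf E_x({\rm tr}\,Y)^2-\nu.$$
Scaling $Y$ by $x$ gives $xg'/g=\nu+N-\mathsf E_x\|Y\|_{\rm F}^2$. Hence
$$\Psi=\nu+\mathsf E_x\zeta,\qquad\zeta:=N+\nu-\|Y\|_{\rm F}^2-({\rm tr}\,Y)^2,$$
where $\mathsf E\zeta=0$ and $\mathsf E\zeta^2\le Cd^2$.

Hypercontractivity gives $\mathsf E_xF\le3^\nu(\mathsf EF^2)^{1/2}$ for every function $F$ of $Y$. Apply this to $e^{({\rm tr}Y)^2/(8\nu)}$ and $e^{\|Y\|_{\rm F}^2/8}$, and use Jensen's inequality. For all $x$, we obtain
$$\mathsf E_xe^{\|Y\|_{\rm F}^2/8}\le e^{Cd^2},\qquad|\phi(x)|\le Cd,\qquad|\Psi(x)|\le Cd^2.\tag{17}$$

Let $\varrho:=C_2d^{3/2}\log L$, with $C_2$ a large absolute constant. For $|x|\ge\varrho$, put $J:=|\det(I-Y/x)|$. Then $|J-1|\le e^{\sqrt d\|Y\|_{\rm F}/\varrho}-1$, which has $L^2$ norm at most $C/C_2$. Since $\mathsf E_x\zeta=\mathsf E[\zeta(J-1)]/\mathsf EJ$, this bound and (17) give
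$$\Psi(x)\ge\nu/2,\qquad\mathsf P_x(\|Y\|_{\rm F}>\varrho/2)\le L^{-3}\qquad(|x|\ge\varrho).\tag{18}$$

We also need a bound on small gaps. Write $Y=Y_0+\xi I/\sqrt\nu$ with ${\rm tr}\,Y_0=0$. Under $\mathsf P_x$ and given $Y_0$, the density of $\xi$ is $|F|/\|F\|_{L^1}$, where $F(\xi)=\det(xI-Y)e^{-\xi^2/2}$. Two applications of the Markov–Bernstein inequality give
$$\sup|F'|\le\|F''\|_{L^1}\le Cd\,\|F\|_{L^1}.$$
A given eigenvalue of $Y$ is within $t$ of $x$ exactly when $\xi$ is within $\sqrt\nu\,t$ of the corresponding zero of $F$. Hence
$$\mathsf P_x(|\lambda_2-x|\le t)\le Cd^2t^2\qquad\text{for all }x\text{ and }t>0.\tag{19}$$

**Step 3: the density $P^2w$ has little mass on $[-\varrho,\varrho]$.** In this step, norms and inner products are those of $L^2(w)$. Since $w$ is even, $xP_k=a_{k+1}P_{k+1}+a_kP_{k-1}$ with $a_0=0$.

Integration by parts gives $\langle P_k',P_j\rangle=\langle(x-\phi)P_k,P_j\rangle$ for $j<k$. Thus
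$$P_k'=a_kP_{k-1}-r_k,$$
where $r_k$ is the projection of $\phi P_k$ onto degrees below $k$, and $\|r_k\|\le Cd$. Consequently,
$$k=\langle xP_k',P_k\rangle=a_k\langle P_k',P_{k-1}\rangle=a_k^2-\langle\phi P_k,P_k'\rangle-\|r_k\|^2.$$
By (15) and (17), $|a_k^2-k|\le Cd^2$.

Expanding in the basis $(P_k)$, we find that every $q$ of degree at most $L$ satisfies
$$\|q'\|+\|xq\|\le Cd\sqrt L\,\|q\|.\tag{20}$$
So $q(x)^2w(x)\le\int|(q^2w)'|\le Cd\sqrt L\,\|q\|^2$. Maximizing over $q$ gives $w(x)\sum_{k<L}P_k(x)^2\le Cd\sqrt L$.

We now use the Dombrowski–Fricke identity [17], which follows from the recurrence by induction on $L$:
$$a_L^2(P_L^2+P_{L-1}^2)-a_LxP_LP_{L-1}=\sum_{k<L}(a_{k+1}^2-a_k^2)P_k^2.$$
For $|x|\le\varrho\le a_L$, the left side is at least $a_L^2P^2/2$. Hence $P^2w\le Cd^3/\sqrt L$ on $[-\varrho,\varrho]$. The mass $\omega:=\int_{-\varrho}^{\varrho}P^2w$ therefore satisfies
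$$d^2\omega\log L\le Cd^{13/2}L^{-1/2}\log^2L\le CL^{-1/28}\log^2L.\tag{21}$$
This is arbitrarily small when $C_1$ is large.

**Step 4: proof of (16).** By (17), (18), and (21), the right side of (16) is at least $\nu/4-Cd^2\omega\ge\nu/5$. We split the left side according to the size of the gap.

If $|\lambda_1-\lambda_2|\le1/L$, Taylor's formula gives
$$|P[\lambda_1,\lambda_2]|\le\sum_{k\ge1}L^{1-k}|P^{(k)}(\lambda_1)|/k!.$$
By (20), this bound has $L^2(w)$ norm at most $Cd\sqrt L$. By (19), small gaps contribute at most $Cd^4/L$ to $\mathsf EP[\lambda_1,\lambda_2]^2$.

By exchangeability, the remaining contribution is at most
$$4\int P(x)^2w(x)\,\mathsf E_x\big[(x-\lambda_2)^{-2};\ |x-\lambda_2|>1/L\big]\,dx.$$
By (19), the inner expectation is at most $Cd^2\log L$ for every $x$. By (18), it is at most $4/\varrho^2+1/L$ for $|x|\ge\varrho$. Altogether,
$$\mathsf EP[\lambda_1,\lambda_2]^2\le Cd^4/L+Cd^2\omega\log L+16/\varrho^2<1/5$$
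when $C_1$ is large. This proves (16) and the theorem. ∎
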